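\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\obs}{\mathrm{obs}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\ZZ}{\boldsymbol{Z}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Exchange Proof for Fast Exact Confidence Intervals in
Balanced Bernoulli and Matched-Pairs Experiments with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
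We give a short, self-contained proof of the main theorem of \citet{zhang2026}: for $n$ units with binary outcomes, under a balanced Bernoulli or a matched-pairs design, $8\log_2 n$ randomization tests suffice to compute the exact confidence set for the average treatment effect based on the Horvitz--Thompson statistic. One argument covers both designs. When each imputation of the missing outcomes is encoded by a vector of signed weights, the imputations with a given effect form a slice of an integer box. A single exchange inequality then shows that one of two greedily chosen points of the slice has the largest $p$-value. This removes the case analysis of feasible count tables and the integer programs from the original proof. It also gives the bound $4\lceil\log_2(n+2)\rceil$ on the number of tests.
\end{abstract}

\section{Introduction}

In a randomized experiment with binary outcomes, the assignment mechanism alone justifies a confidence set for the average treatment effect. One fills in the unobserved outcomes in every possible way, tests each resulting table, and keeps the effects of the tables that are not rejected. The set has guaranteed coverage at every sample size, but its definition involves $2^n$ tests.

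\citet{zhang2026} proved that $8\log_2 n$ tests are enough when treatment is decided by independent fair coins, one per unit or one per matched pair. In this paper we give a simpler proof of that theorem, for the same confidence set and with no added assumption.

\subsection{Problem Setup and Background}

Each unit $i\in[n]$ has fixed potential outcomes $Y_i(1),Y_i(0)\in\{0,1\}$, which together form a table $\YY$. A random vector $\ZZ\in\{0,1\}^n$ indicates the treated units. We see its realization $\ZZ^{\obs}$ and the outcomes $Y_i^{\obs}=Y_i(Z_i^{\obs})$. The target is the \emph{average treatment effect} (ATE)
\[
\tau(\YY)\defeq\frac1n\sum_{i=1}^n\bigl(Y_i(1)-Y_i(0)\bigr).
\]

\subsubsection{Assignment Mechanism}

The units are partitioned into \emph{blocks} $B_1,\dots,B_m$, and each block receives an independent fair coin. In the \emph{balanced Bernoulli design}, a block is one unit, and the coin decides whether it is treated. In the \emph{matched-pairs design}, a block is two units, and the coin decides which of them is treated. In either design, a fresh assignment can be drawn by starting from $\ZZ^{\obs}$ and reversing the assignment of each block independently with probability $1/2$.

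\subsection{Exact Confidence Sets from Randomization Tests}

A \emph{completion} is a binary table $\tilde\YY$ with $\tilde Y_i(Z_i^{\obs})=Y_i^{\obs}$ for all $i$. Let $\cT$ be the set of ATEs of completions. Each of the $n$ missing bits changes the ATE by $1/n$, so $\cT$ consists of $n+1$ consecutive multiples of $1/n$. The Horvitz--Thompson statistic for our designs is
\[
T(\tilde\YY,\ZZ)\defeq\frac2n\sum_{i=1}^n(2Z_i-1)\,\tilde Y_i(Z_i).
\]
Its value at $\ZZ^{\obs}$, denoted $T^{\obs}$, does not depend on the completion. One \emph{randomization test} is the evaluation, for one completion, of the $p$-value
\[
p(\tilde\YY)\defeq\Pr\Bigl(\bigl|T(\tilde\YY,\ZZ)-\tau(\tilde\YY)\bigr|\ge\bigl|T^{\obs}-\tau(\tilde\YY)\bigr|\Bigr),
\]
where $\ZZ$ is a fresh assignment. Following \citet{rigdon2015} and \citet{zhang2026}, the $(1-\alpha)$ confidence set is
\[
\cI_\alpha\defeq\{\tau_0\in\cT:\ p_{\max}(\tau_0)\ge\alpha\},
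\qquad
p_{\max}(\tau_0)\defeq\max_{\tilde\YY:\ \tau(\tilde\YY)=\tau_0}p(\tilde\YY),
\]
with the maximum taken over completions.

\subsubsection{Previous Works}

For balanced complete randomization, the number of tests was brought down from $O(n^4)$ \citep{rigdon2015} to $O(n^2)$ \citep{li2016}, and then, with the help of binary search, to $O(n\log n)$ \citep{aronow2025}.

The closest work is \citet{zhang2026}, which contains the only earlier proof of the logarithmic bound for $\cI_\alpha$ that we know. It writes the centered statistic as a sum of random signs with two weights and optimizes over the numbers $(a,b)$ of large and small weights. Using the strong unimodality of the binomial law \citep{keilson1971}, it compares tails under four different moves of $(a,b)$ (Lemmas 3.2--3.5 there). This leaves two candidates, one with $b=0$ and one with $b\ge1$, which must then be located. For the Bernoulli design this is done by a case analysis of the inequalities describing the feasible counts (Section 3.2 there). For matched pairs it is done by solving three integer programs in nine variables (Section 4 there).

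Two later papers study other procedures. \citet{wilson2026} computes a matched-pairs confidence set from $O(\log n)$ binomial tails. That set is a Bonferroni combination of two prediction sets for attributable effects, a different construction from $\cI_\alpha$. \citet{sudijono2026} prove that certain tests of Fisher's sharp null remain valid for the hypothesis $\tau=0$. Both papers use the fact that adding two steps to a simple random walk does not decrease its upper tail at positive points of its support (Lemma 2 and Lemma A.1, respectively). This is a special case of our exchange inequality.

\subsection{Our Results}

The first assertion below is Theorem 1.1 of \citet{zhang2026}.

\begin{theorem}\label{thm:main}
Suppose that outcomes are binary and the design is balanced Bernoulli or matched pairs. For every $\alpha\in(0,1)$ and all observed data, at most $8\log_2 n$ randomization tests suffice to construct $\cI_\alpha$. The number of tests is also at most $4\lceil\log_2(n+2)\rceil$ for matched pairs, and at most $2\lceil\log_2(n+2)\rceil+1$ for balanced Bernoulli.
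\end{theorem}

We keep Zhang's overall plan: a sum of random signs, a binary search, and two candidates distinguished by parity. The simplification comes from retaining one \emph{signed} weight per block instead of counting weights by absolute value. The observed deviation is then the sum of the weights, and the only other constraint is that each weight lies in its own interval. The four moves are replaced by one, which pushes two weights apart while preserving their sum. The two candidates are found by filling the intervals greedily, and the design affects only the length of the intervals.

The tools are classical. Exchanges that preserve a sum come from the theory of majorization \citep{marshall2011}; \citet{proschan1965} used them to compare tails of weighted sums of variables with a symmetric log-concave density. Our inequality rests on the reflection principle \citep[Chapter III]{feller1968}. We prove everything that we use.

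Since the two candidates are explicit, the running time is easy to bound as well. The following improves the bound $O(n\log^2 n)$ of \citet[Theorem 1.3]{zhang2026}, in the same cost model.

\begin{corollary}\label{cor:time}
In the setting of Theorem~\ref{thm:main}, $\cI_\alpha$ can be constructed in time $O(n\log n)$ if every arithmetic operation has unit cost.
\end{corollary}

Zhang's paper also has separate theorems on a lower bound and on unbalanced Bernoulli designs, which we do not revisit.

\paragraph{Roadmap.}
Section~\ref{sec:search} introduces the signed weights and justifies binary search. Section~\ref{sec:two} proves the exchange inequality, computes $p_{\max}$ with two tests, and deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:time}. Section~\ref{sec:examples} gives two examples.

\section{Signed Weights and Binary Search}\label{sec:search}

Fix the observed data. Given a completion $\tilde\YY$, define the \emph{weight} of block $k$ by
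\[
d_k\defeq\sum_{i\in B_k}(2Z_i^{\obs}-1)\bigl(\tilde Y_i(1)+\tilde Y_i(0)\bigr).
\]
The sum $\tilde Y_i(1)+\tilde Y_i(0)$ can be set to $Y_i^{\obs}$ or $Y_i^{\obs}+1$, separately for each unit. Hence $\bd=(d_1,\dots,d_m)$ ranges over exactly the box $J_1\times\dots\times J_m$, where
\[
J_k=\begin{cases}
\{y,\ y+1\} & \text{for a single treated unit with observed outcome } y,\\
\{-y-1,\ -y\} & \text{for a single control unit with observed outcome } y,\\
\{w-1,\ w,\ w+1\} & \text{for a pair with observed treated-minus-control difference } w.
\end{cases}
\]
Thus, in either design,
\begin{equation}\label{eq:box}
J_1,\dots,J_m\text{ are integer intervals of the same positive length inside }\{-2,\dots,2\}.
\end{equation}
Throughout, $\xi_1,\xi_2,\dots$ are independent and uniform on $\{\pm1\}$. For any $\bd\in\mathbb Z^m$ and $\Delta\in\mathbb Z$, let
\[
P(\bd)\defeq\Pr\Bigl(\Bigl|\sum_k\xi_kd_k\Bigr|\ge\Bigl|\sum_kd_k\Bigr|\Bigr),
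\qquad
\cA(\Delta)\defeq\Bigl\{\bd\in\prod_kJ_k:\ \sum_kd_k=\Delta\Bigr\}.
\]
Permuting the entries of $\bd$, or multiplying them all by a nonzero constant, does not change $P(\bd)$.

\begin{lemma}\label{lem:weights}
A completion $\tilde\YY$ with weights $\bd$ satisfies $\sum_kd_k=n(T^{\obs}-\tau(\tilde\YY))$ and $p(\tilde\YY)=P(\bd)$. Consequently, for $\tau_0\in\cT$,
\[
p_{\max}(\tau_0)=\max_{\bd\in\cA(\Delta)}P(\bd),\qquad\text{where }\Delta=n(T^{\obs}-\tau_0).
\]
\end{lemma}

\begin{proof}
Draw $\ZZ$ by reversing the observed assignment of block $k$ when $\xi_k=-1$. For $z\in\{0,1\}$,
\[
2(2z-1)\tilde Y_i(z)-\bigl(\tilde Y_i(1)-\tilde Y_i(0)\bigr)=(2z-1)\bigl(\tilde Y_i(1)+\tilde Y_i(0)\bigr).
\]
Setting $z=Z_i$ and summing over $i$ gives $n\bigl(T(\tilde\YY,\ZZ)-\tau(\tilde\YY)\bigr)=\sum_k\xi_kd_k$. The observed assignment is the case in which all $\xi_k=1$.
\end{proof}

So evaluating $P$ at a point of the box is one randomization test. If $\Delta=0$, then $p_{\max}(\tau_0)=1$. Negating $\Delta$ and all the $J_k$ preserves both \eqref{eq:box} and the maximum of $P$, so it is enough to study $\Delta>0$. For a vector $\bd$ with sum $\Delta>0$, symmetry gives
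\begin{equation}\label{eq:onesided}
P(\bd)=2\Pr\Bigl(\sum_k\xi_kd_k\ge\Delta\Bigr)=2\Pr\Bigl(\sum_{k:\,\xi_k=-1}d_k\le0\Bigr).
\end{equation}
The last expression is the familiar random-subset form of a sign-change test (compare \citealp{hartigan1969}). It makes the following monotonicity \citep[Lemmas 2.1 and 4.1]{zhang2026} immediate.

\begin{lemma}\label{lem:search}
On each side of $T^{\obs}$, the value $p_{\max}(\tau_0)$ is nonincreasing as $\tau_0\in\cT$ moves away from $T^{\obs}$. Hence binary search finds $\cI_\alpha$ by evaluating $p_{\max}$ at no more than $2\lceil\log_2(n+2)\rceil$ points.
\end{lemma}

\begin{proof}
Suppose that $\Delta\ge1$, that $\cA(\Delta)$ is nonempty, and that $\bd\in\cA(\Delta+1)$. Some $d_k$ exceeds $\min J_k$, because the box contains a point with a smaller sum. Lowering this entry by one gives a point of $\cA(\Delta)$ and can only enlarge the last event in \eqref{eq:onesided}. This proves the monotonicity.

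On each side, the accepted values therefore form a possibly empty initial segment of a list of at most $n+1$ candidates. There are at most $n+2$ possibilities for its length, so $\lceil\log_2(n+2)\rceil$ evaluations determine it.
\end{proof}

\section{Computing $p_{\max}(\tau_0)$ from Two Greedy Completions}\label{sec:two}

\subsection{An Exchange Inequality}

We begin with the reflection principle for a walk with steps of size at most two.

\begin{lemma}\label{lem:reflect}
Let $R=\sum_k\xi_kc_k$ be a finite sum with $c_k\in\{-2,\dots,2\}$, and let $1\le L\le t$ be integers. If $L$ is even or some $c_k$ is odd, then $\Pr(R=t)\le\Pr(R=t-2L)$.
\end{lemma}

\begin{proof}
List the even $c_k$ before the odd ones, except that, if $L$ is odd, one odd $c_k$ is moved to the front. In the walk of partial sums, every step of size two now starts at a point with the parity of $L$, so the walk cannot jump over $L$. A walk from $0$ to $t$ must therefore visit $L$. Negate all signs up to its first visit. The new walk ends at $t-2L$. This map on sign sequences is injective, since negating the signs up to the first visit to $-L$ undoes it.
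\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\bd\in\{-2,\dots,2\}^m$ have sum $\Delta>0$. Put $h=2$ if all entries of $\bd$ are even, and $h=1$ otherwise. Suppose $i\ne j$ and $d_i\ge d_j$, and obtain $\bd'$ by replacing $(d_i,d_j)$ with $(d_i+h,\,d_j-h)$. Then $P(\bd')\ge P(\bd)$.
\end{lemma}

\begin{proof}
If $h=2$, divide both vectors by two. The nonzero vector $\bd/2$ has an entry $\pm1$, so it suffices to treat $h=1$.

Let $\delta=d_i-d_j\ge0$ and $R=\sum_{k\ne i,j}\xi_kd_k$. When $\xi_i=\xi_j$, the exchange does not affect $\sum_k\xi_kd_k$. In the other two cases, each of probability $1/4$, it turns $R\pm\delta$ into $R\pm(\delta+2)$. Both vectors have sum $\Delta$, so \eqref{eq:onesided} gives
\begin{align*}
2\bigl(P(\bd')-P(\bd)\bigr)
&=\Pr(\Delta-\delta-2\le R<\Delta-\delta)-\Pr(\Delta+\delta\le R<\Delta+\delta+2)\\
&=\Pr(R=\Delta-\delta-2)-\Pr(R=\Delta+\delta).
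\end{align*}
The second line uses $R\equiv\Delta-d_i-d_j\equiv\Delta+\delta\pmod2$.

By Lemma~\ref{lem:reflect} with $t=\Delta+\delta$ and $L=\delta+1$, this difference is nonnegative, except possibly when $\delta$ and all $d_k$ with $k\ne i,j$ are even. In that case $d_i$ and $d_j$ are both odd, because $h=1$. Negating an even number does not change it modulo $4$, so
\[
R\equiv\Delta-d_i-d_j=(\Delta+\delta)-2d_i\not\equiv\Delta+\delta\pmod4.
\]
The subtracted probability is then zero, and the difference is again nonnegative.
\end{proof}

\subsection{Locating the Maximum $p$-Value}

Fix $\Delta>0$ with $\cA(\Delta)$ nonempty. Number the blocks so that $\min J_1\ge\dots\ge\min J_m$. The intervals have equal length, so also $\max J_1\ge\dots\ge\max J_m$. For $h\in\{1,2\}$, let $\bg^{(h)}$ be the lexicographically largest point of $\cA(\Delta)\cap(h\mathbb Z)^m$. We omit $\bg^{(2)}$ if that set is empty for $h=2$.

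\begin{lemma}\label{lem:greedy}
The maximum of $P$ over $\cA(\Delta)$ is attained at $\bg^{(1)}$ or at $\bg^{(2)}$.
\end{lemma}

\begin{proof}
Let $\bd$ be the lexicographically largest maximizer, and define $h$ from $\bd$ as in Lemma~\ref{lem:exchange}. Then $\bg=\bg^{(h)}$ exists. Suppose that $\bd\ne\bg$. At the first index $i$ where they differ, $d_i+h\le g_i$. Their sums agree, so $d_j-h\ge g_j$ for some $j>i$.

If $d_i\ge d_j$, replace $(d_i,d_j)$ with $(d_i+h,d_j-h)$. The new entries lie between the corresponding entries of $\bd$ and $\bg$, so we remain in $\cA(\Delta)$. By Lemma~\ref{lem:exchange}, $P$ does not decrease.

If $d_i<d_j$, swap these two entries. This leaves $P$ unchanged, and we remain in $\cA(\Delta)$ because
\[
\min J_j\le\min J_i\le d_i<d_j\le\max J_j\le\max J_i.
\]

Either way we have found a lexicographically larger maximizer, a contradiction.
\end{proof}

Algorithm~\ref{alg:pmax} constructs the two points. Let $\ell_k$ and $r_k$ be the smallest and largest multiples of $h$ in $J_k$; they exist by \eqref{eq:box}. Then $\bg^{(h)}$ exists exactly when $h$ divides $\Delta$ and $\sum_k\ell_k\le\Delta\le\sum_kr_k$. To obtain it, start from $(\ell_1,\dots,\ell_m)$ and raise the entries in order, each as far as $r_k$ and the required sum allow.

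\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Observed data from either design, and $\tau_0\in\cT$.}
\KwOut{$p_{\max}(\tau_0)$.}
Form $J_1,\dots,J_m$ and $\Delta\gets n(T^{\obs}-\tau_0)$. If $\Delta=0$, return $1$.\;
If $\Delta<0$, negate $\Delta$ and every $J_k$.\;
Sort the intervals so that $\min J_1\ge\dots\ge\min J_m$.\;
\For{$h=1,2$}{
  Let $\ell_k,r_k$ be the smallest and largest multiples of $h$ in $J_k$, for each $k$.\;
  \If{$h\mid\Delta$ and $\sum_k\ell_k\le\Delta\le\sum_kr_k$}{
    For $k=1,\dots,m$, set $g_k\gets\min\bigl\{r_k,\ \Delta-\sum_{s<k}g_s-\sum_{s>k}\ell_s\bigr\}$.\;
    Evaluate $P(\bg)$ by one randomization test.\;
  }
}
\Return the largest value evaluated.\;
\caption{\textsc{GreedyPmax}}\label{alg:pmax}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n=1$, then $|\xi_1d_1|=|d_1|$, so every $p$-value is $1$ and $\cI_\alpha=\cT$ requires no test.

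Let $n\ge2$. By Lemmas~\ref{lem:weights} and~\ref{lem:greedy}, Algorithm~\ref{alg:pmax} computes $p_{\max}(\tau_0)$ with at most two tests. By Lemma~\ref{lem:search}, at most $4\lceil\log_2(n+2)\rceil$ tests are used in all. This equals $8\log_2n$ for $n=2$. For $n\ge3$ it is at most $8\log_2 n$, since
\[
\lceil\log_2(n+2)\rceil=\lfloor\log_2(n+1)\rfloor+1\le\log_2(2n+2)\le2\log_2n.
\]
Under the Bernoulli design, each $J_k$ contains just one even number. Thus $\bg^{(2)}$ exists for at most one $\tau_0$, and the total is at most $2\lceil\log_2(n+2)\rceil+1$.
\end{proof}

\subsection{Computing Each $p$-Value in Linear Time}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
There are at most four distinct intervals to sort, and the sums in Algorithm~\ref{alg:pmax} can be kept as running totals. Apart from its tests, the algorithm therefore takes time $O(n)$.

Suppose that $\bg$ has sum $\Delta>0$, with $a$ entries equal to $\pm2$ and $b$ entries equal to $\pm1$. Then $\sum_k\xi_kg_k$ has the law of $4X+2X'-2a-b$, where $X\sim\Bin(a,1/2)$ and $X'\sim\Bin(b,1/2)$ are independent. By \eqref{eq:onesided},
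\[
P(\bg)=2\sum_{x=0}^a\Pr(X=x)\,\Pr\Bigl(X'\ge\frac{\Delta+2a+b}{2}-2x\Bigr).
\]
The recurrence $\binom{s}{x+1}=\binom{s}{x}\frac{s-x}{x+1}$ gives both mass functions in $O(n)$ operations, and one pass of cumulative sums gives all tails of $X'$. So each of the $O(\log n)$ evaluations of $p_{\max}$ takes $O(n)$ operations.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{The second candidate is needed.}
Take a balanced Bernoulli experiment with three units: a treated unit with outcome $1$, a treated unit with outcome $0$, and a control with outcome $0$. The intervals are $\{1,2\}$, $\{0,1\}$, $\{-1,0\}$, and $\tau_0=0$ gives $\Delta=2$. Here $\bg^{(1)}=(2,1,-1)$ has $p$-value $3/4$, whereas $\bg^{(2)}=(2,0,0)$ has $p$-value $1$.

\paragraph{An interval computed by hand.}
The first row of Table 2 in \citet{zhang2026} is a balanced Bernoulli experiment with $n=16$ and $\alpha=0.05$. Two treated units have outcome $1$, six treated units have outcome $0$, and all eight controls have outcome $1$. Thus $nT^{\obs}=-12$ and $n\cT=\{-14,\dots,2\}$.

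For $n\tau_0=0$, after negation, both greedy vectors consist of eight $2$'s, six $0$'s and two $-2$'s, with $p$-value $7/64>0.05$. For $n\tau_0=1$, only $\bg^{(1)}$ exists. It has one of the $-2$'s raised to $-1$, and its $p$-value is $5/128<0.05$. For $n\tau_0=-14$ we have $\Delta=2$, so the $p$-value is the probability that the randomly signed sum is nonzero, which is at least $1/2$. Lemma~\ref{lem:search} gives $n\cI_\alpha=\{-14,\dots,0\}$, in agreement with that table.

\end{document}
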